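# Batched Logging for Factored DRO: The Adaptivity Needed to Learn a Robust Mixture of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored distributionally robust optimization (Factored-DRO) protects a contextual bandit policy separately against shifts in contexts and in rewards. Its guarantees assume a fixed logging policy and degrade with the number of context-action pairs. We ask how far they can be improved by designing the logging. We study the task of learning the best context-independent mixture of actions when rewards can be consulted only between batches.

Take $N$ equally likely contexts, $N$ actions, a context KL radius $\delta_x\in(0,1/2]$ and a fixed accuracy $\epsilon\le\sqrt{\delta_x}$, and let $N\to\infty$. Given $N^{1+\beta}$ samples, for any fixed $\beta\in(0,1/2)$, we prove that $\Theta(\delta_x^{1/3}\epsilon^{-2/3})$ batches are necessary and sufficient. We also prove that with any fixed number of batches and $N^{2-c}$ samples, $c>0$, the worst-case regret stays bounded away from zero. Both lower bounds hold for binary rewards and every reward radius. For the same policy class, the non-robust and jointly robust objectives need only one batch of $O(N\log N)$ samples.

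## 1 Introduction

Decision policies are often learned from a study that was planned before any outcome was seen. Such studies are easy to run, and for many objectives little is lost in the worst case by fixing the plan in advance [Zanette et al., 2021]. When the deployment environment may differ from the study, Mu et al. [2022] propose Factored-DRO, which places one KL uncertainty set around the context distribution and another around each reward distribution. With $S$ contexts and $K$ actions, their learning guarantee becomes informative at roughly $(SK)^2$ samples or more. For uniform contexts, estimating every pair separately takes about $SK$ samples. It is natural to hope that a well-planned study could get by with about $S+K$.

As an example, consider a campaign with many candidate letters for encouraging voter turnout and many types of household. To be safe against a demographic shift, it should mix letters whose weaknesses fall on different types. Average response rates do not reveal which letters complement each other. To see this, the campaign must try them on the same type of household, and it does not control which type it meets next. It could pause the study, find out where its current mixture is weak, and search for a letter that repairs the weakness. That letter has weaknesses of its own, which call for another pause. *How many pauses are needed?*

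We answer this question for policies that are context-independent mixtures of the actions. Throughout, the accuracy $\epsilon$ and the radii are fixed while $S$ and $K$ grow. We make three contributions:

I. We give a logging algorithm that, for uniform contexts and any fixed integer $b$, uses $\tilde O(K+SK^{1/b})$ samples in $O(1+(b^2\delta_x/\epsilon^2)^{1/3})$ batches. The number of batches does not depend on $S$ or $K$.

II. We show that, for $\delta_x\le1/2$ and $S\gg\log K$, every method with $o(K\sqrt S)$ samples needs $\Omega((\delta_x/\epsilon^2)^{1/3})$ batches.

III. Under the same conditions, we show that no fixed number of batches achieves vanishing regret with $KS^{1-c}$ samples, for any $c>0$. This covers every fixed logging policy, however it is designed.

## 2 Related Works

Robust policy learning under a joint shift was studied by Si et al. [2020], and the factored objective is due to Mu et al. [2022]. Later work gives minimax rates when only the rewards shift [Wang et al., 2025] and for factored optimal-transport sets [Luong et al., 2026]. These papers take the logging policy as given. Logging design [Zanette et al., 2021, Douglas et al., 2026] and batched exploration [Perchet et al., 2016] have been studied for non-robust objectives. Haghtalab et al. [2025] study rounds of adaptivity in multi-distribution learning, where the learner chooses which distribution to sample. Our learner cannot choose its contexts.

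Our problem is a matrix game between a mixture of actions and a context distribution. Grigoriadis and Khachiyan [1995] solve such games from nearly linearly many entries, but they read whole rows, which random arrivals make too expensive here.

The exponent $2/3$ is known in other oracle models, up to logarithmic factors. It appears in minimizing a maximum of convex losses [Carmon et al., 2021] and in solving games from matrix-vector products [Kornowski and Shamir, 2025, Karmarkar et al., 2026]. Those results do not settle our question. One of our batches can approximate polynomially many matrix-vector products, so the lower bounds do not transfer. The upper bounds carry factors that grow with the problem size, whereas our batch count has none.

Our algorithm combines the entropy projections of TotalBoost [Warmuth et al., 2006] with the constraint sampling of Clarkson [1995], in a form close to that of Assadi et al. [2019]. The projections alone give $O(\epsilon^{-2})$ rounds, and the improvement comes from analysing the two together. Our first lower bound uses a chain like that of Nesterov [2004], hidden by a random relabelling as in Carmon et al. [2021].

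## 3 Preliminaries

There are $S$ contexts and $K\ge2$ actions. Contexts arrive independently from a known distribution $p$. Playing action $a$ in context $x$ gives an independent reward from an unknown law $P_{x,a}$.

**Assumption 1.** *Rewards lie in $[0,1]$, and $p_x\ge\epsilon_X>0$ for every context $x$.*

For a law $P$ on $[0,1]$, let $\rho_\delta(P)=\inf\{\mathbb E_{P'}[R]:\mathrm{KL}(P'\|P)\le\delta\}$. We also apply $\rho_\delta$ to random variables, through their laws. Fix a reward radius $\delta_c\ge0$ and a context radius $\delta_x>0$. The robust reward table is $Q_{x,a}=\rho_{\delta_c}(P_{x,a})$, and $Q_a$ denotes its column for action $a$. The Factored-DRO value of a distribution $\pi$ over actions is

$$V(\pi)=\min_{q\in\mathcal B}\langle q,Q\pi\rangle,\qquad \mathcal B=\{q:\mathrm{KL}(q\|p)\le\delta_x\}.\tag{1}$$

The *regret* of $\pi$ is $\max_{\pi'}V(\pi')-V(\pi)$.

**Batched logging:** An *$r$-batch learner* collects at most $n$ samples in $r$ consecutive batches and then outputs $\hat\pi$. Its actions and batch lengths may depend on the contexts, on its own randomness, and on the rewards of earlier batches. A fixed logging policy is a special case of $r=1$. Our lower bounds hold even if the learner sees all $n$ contexts in advance.

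**Note about the policy class:** Mu et al. [2022, Eqs. 13 and 14] specify softmax policies with features $[X,\mathrm{OneHot}(A)]$ for their experiments. As written, the context term cancels in the softmax, so our class is the closure of theirs.

**Why other objectives need only one batch:** The non-robust value of $\pi$ is the mean of its marginal reward law. Its value under a joint KL shift of $(X,R)$ is $\rho_\delta$ of that law. The law is a mixture of the $K$ marginal laws of the actions. By Lemma 1 in the appendix, playing each action $O(\log K)$ times estimates both values to any fixed accuracy, for all $\pi$ at once. In contrast, (1) depends on how the columns of $Q$ vary together.

## 4 Adaptive Logging for Policy Learning

We describe the algorithm here. Pseudocode and all full proofs are in the appendix.

### 4.1 Reading and Scoring

Two operations each fit in one batch. We can *read* a column of $Q$ by playing its action repeatedly in every context, using $\tilde O(1/\epsilon_X)$ samples. Given $q\in\mathcal B$, we can also *score* all actions, meaning that we estimate every $\langle q,Q_a\rangle$, using $\tilde O(K+1/\epsilon_X)$ samples in total.

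### 4.2 Policy Learning

Fix a target value $\lambda$. In round $i$, we find the distribution $q_i$ closest to $p$ that holds every column read so far to value at most $\lambda$. If there is none in $\mathcal B$, some mixture of these columns reaches the target. Otherwise we score all actions at $q_i$ and *flag* those that clearly exceed $\lambda$. We then read the top-scoring action. For each $j$, we also read a random sample of the actions that have been flagged exactly $j$ times.

**Theorem 1** (Upper bound). *Under Assumption 1, let $\epsilon,\zeta\in(0,1)$, let $b\ge1$ be an integer, and put $\Lambda=\log(2bSK/\zeta)$. With probability at least $1-\zeta$, Algorithm 1 has regret at most $\epsilon$. It uses*

$$r\le4+7\left(\frac{b^2\delta_x}{\epsilon^2}\right)^{1/3}\ \text{batches}\qquad\text{and}\qquad n\le Cb^3\Lambda^3\left(K+\frac{K^{1/b}}{\epsilon_X}\right)\ \text{samples},$$

*where $C$ depends only on $\epsilon$, $\delta_x$ and $\delta_c$.*

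*Proof sketch.* Let $w_i$ be the mass that an optimal policy puts on the actions flagged in round $i$, and let $d_i$ be the distance from $q_i$ to $q_{i+1}$. If the target is below the optimum by order $\epsilon$, then $w_id_i\gtrsim\epsilon$. The random samples prevent any action from being flagged $b$ times, so $\sum_iw_i\le b$. The KL budget gives $\sum_id_i^2\le\delta_x/2$. Hölder's inequality then bounds the number of rounds.

For uniform contexts, $b=\lceil\log K\rceil$ gives $\tilde O(S+K)$ samples in $O(\log^{2/3}K)$ batches.

## 5 Lower Bounds

In this section $p$ is uniform, $\delta_x\in(0,1/2]$, and $\delta_c\ge0$ is arbitrary.

### 5.1 The Number of Batches

**Theorem 2** (Lower bound on batches). *For every $r\ge1$ there is $C=C(r,\delta_x)$ with the following property. Suppose $K\ge C$, $S\ge C\log K$ and $n\le K\sqrt S/(320r^2)$. Then for every $r$-batch learner there is an instance with binary rewards on which, with probability at least $0.9$, its regret exceeds*

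$$\frac{\sqrt{\delta_x}}{400\,r^{3/2}}.$$

*Proof sketch.* One action has a small bonus but varies across contexts. A second cancels this variation and adds its own, a third cancels that, and so on. The bonus outweighs the risk only if more than $r$ links are used. Each link looks like a background action unless it is tried in the same context as a neighbouring link. At the stated sample size this rarely happens by chance, so a batch uncovers only one new link.

**Corollary 1** (Batch complexity). *Fix $\beta\in(0,1/2)$ and $\epsilon\in(0,1)$, and let $S=K=N$. Let $r^*$ be the least $r$ such that, for all large $N$, some $r$-batch learner with $N^{1+\beta}$ samples has regret at most $\epsilon$ with probability at least $2/3$ on every instance. Then*

$$\frac1{55}\left(\frac{\delta_x}{\epsilon^2}\right)^{1/3}\le r^*\le4+10\left(\frac{\delta_x}{\beta^2\epsilon^2}\right)^{1/3}.$$

*Proof.* The lower bound follows from Theorem 2, since $400^{2/3}<55$. For the upper bound, apply Theorem 1 with $b=\lfloor1/\beta\rfloor+1$, which satisfies $1/\beta<b\le3/(2\beta)$. $\square$

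### 5.2 Larger Sample Sizes

With more than about $K\sqrt S$ samples, pairs of links meet by chance and the chain is no longer hidden. A fixed number of batches is still not enough.

**Theorem 3** (Lower bound near $SK$ samples). *For all integers $r,t\ge1$ there are $\epsilon_0,c,C>0$, depending only on $r$, $t$ and $\delta_x$, with the following property. Suppose $K\ge C$, $S\ge C\log K$ and $n\le cKS^{t/(t+1)}$. Then for every $r$-batch learner there is an instance with binary rewards on which its regret is at least $\epsilon_0$ with probability at least $0.9$.*

*Proof sketch.* We replace the chain by a $t$-ary tree in which each action is tied to a parity of its children. Seeing the tie requires $t+1$ particular actions to be tried in one context. A strict convexity argument shows that the root is needed for optimality.

## 6 Discussion

**What makes adaptivity necessary.** The lower bounds hold when $\delta_c=0$ and even when the learner observes $Q_{X,A}$ without noise. The difficulty therefore comes from mixing actions against a context shift.

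**Limitations.** The constant in Theorem 1 is exponential in $(1+\delta_x+\delta_c)/\epsilon$, because a KL adversary can put noticeable weight on very rare events. Our results describe large $S$ and $K$ at fixed accuracy, and we make no claim about practical sample sizes. We have not determined the dependence on $\beta$ in Corollary 1. For $\beta\in[1/2,1)$, Theorem 3 shows that the number of batches diverges as $\epsilon\to0$, but its rate remains open.

## 7 Conclusion

We studied how far the sample requirements of Factored-DRO can be reduced by designing the data collection. For mixtures of actions, a bounded number of batches cannot save a fixed power of $S$ over $SK$ samples at every accuracy. Further batches can, and in the regime of Corollary 1 the number required has order $\delta_x^{1/3}\epsilon^{-2/3}$ for small $\epsilon$.

## References

- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.
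- S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.
- Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
- C. Douglas, J. Persson, F. Provost. Logging policy design for off-policy evaluation. arXiv:2605.15108, 2026.
- M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.
- N. Haghtalab, O. Montasser, M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. *NeurIPS*, 2025.
- Z. Hu, L. J. Hong. Kullback-Leibler divergence constrained distributionally robust optimization. *Optimization Online*, 2013.
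- I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. Preprint, 2026.
- G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. *COLT*, 2025.
- R. Lipton, N. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.
- K. Luong, T. Nguyen, H. Ta, T. Q. Dam, H. T. Tran. Minimax optimality for factored optimal-transport distributionally-robust policy learning in contextual bandits. arXiv:2611.38654, 2026.
- P. Massart. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.*, 1990.
- T. Mu, Y. Chandak, T. Hashimoto, E. Brunskill. Factored DRO: Factored distributionally robust policies for contextual bandits. *NeurIPS*, 2022.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.
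- N. Si, F. Zhang, Z. Zhou, J. Blanchet. Distributionally robust policy evaluation and learning in offline contextual bandits. *ICML*, 2020.
- J. Wang, Z. Ren, R. Zhan, Z. Zhou. Distributionally robust policy learning under concept drifts. *ICML*, 2025.
- M. Warmuth, J. Liao, G. Rätsch. Totally corrective boosting algorithms that maximize the margin. *ICML*, 2006.
- A. Zanette, K. Dong, J. Lee, E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021.

## A Complete Algorithm

Let $C_1$ be a sufficiently large constant depending on $\epsilon,\delta_x,\delta_c$. Set

$$\tau=\frac\epsilon8,\qquad T=2+\left\lfloor\Big(\frac{b^2\delta_x}{2\tau^2}\Big)^{1/3}\right\rfloor,\qquad\theta=\frac{K^{-1/b}}{2T},$$

$$m=\lceil C_1\Lambda^2/\theta\rceil,\qquad\ell=\lceil C_1\Lambda\rceil,\qquad B=e^{2(\delta_x+1)/\tau}.$$

To *read the entry* $(x,a)$, play $a$ on $\ell$ visits to $x$, and let $\hat Q_{x,a}$ be $\rho_{\delta_c}$ of the empirical reward law. The value is stored and reused. To read an action, read every entry of its column.

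To *score $a$ at $q$*, generate contexts $x_1,\dots,x_\ell$ independently from $p$, read the entries $(x_u,a)$, and return

$$s_a=\frac1\ell\sum_{u=1}^\ell\min\{q_{x_u}/p_{x_u},B\}\,\hat Q_{x_u,a}.$$

Each batch thus starts with a list of requested entries and serves them as contexts arrive. Surplus visits are discarded. The batch length is set in Section B.2. If a request goes unserved, the algorithm returns an arbitrary policy.

> **Algorithm 1: Batched logging for Factored-DRO**
>
> Run the following for all $\lambda\in\{0,\tau,2\tau,\dots\}\cap[0,1]$ in parallel, sharing batches. Each run has its own set $D$, initially empty, and its own counters $c_a$, initially zero.
>
> For $i=1,\dots,T$:
>
> 1. *(One batch.)* For each $j\in\{0,\dots,b-1\}$ with $G_j=\{a:c_a=j\}$ nonempty, draw $m$ actions independently and uniformly from $G_j$. Read these actions, and also $a_{i-1}$ if $i>1$. Add them all to $D$.
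> 2. Let $\mathcal C_i$ be the set of distributions $q$ with $\langle q,\hat Q_a\rangle\le\lambda$ for all $a\in D$. If $\mathcal C_i\cap\mathcal B$ is empty, stop this run. Otherwise let $q_i$ minimize $\mathrm{KL}(q\|p)$ over $\mathcal C_i$.
> 3. *(One batch.)* Score every action at $q_i$, and let $a_i$ have the largest score. Flag each $a$ with $s_a>\lambda+3\tau$, increasing $c_a$ by one.
>
> Return a maximizer of $\hat V(\pi)=\min_{q\in\mathcal B}\langle q,\hat Q\pi\rangle$ among mixtures of the actions read in any run.

## B Proofs

### B.1 Results From Prior Work

Besides Hoeffding's inequality, Chernoff bounds and the minimax theorem for bilinear functions on compact convex sets, we use three facts.

**Fact 1** [Hu and Hong, 2013]. For bounded $R$ and $\delta>0$,
$$\rho_\delta(R)=\sup_{\alpha>0}\{-\alpha\log\mathbb Ee^{-R/\alpha}-\alpha\delta\}.$$

**Fact 2** [Csiszár, 1975, with Pinsker's inequality]. Let $p$ have full support, and let $q'$ minimize $\mathrm{KL}(\cdot\|p)$ over a closed convex set $\mathcal C$ of distributions. For all $q\in\mathcal C$,
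$$\mathrm{KL}(q\|p)\ge\mathrm{KL}(q'\|p)+2\,\mathrm{TV}(q,q')^2.$$

**Fact 3** [Massart, 1990]. The empirical distribution function of $\ell$ i.i.d. draws is uniformly within $\eta$ of the true one with probability at least $1-2e^{-2\ell\eta^2}$.

### B.2 Proof of Theorem 1

We first analyse reading, scoring and sampling.

**Lemma 1** (Reading). *For $\delta\ge0$ and $\tau\in(0,1]$ there is $\eta>0$ such that $|\rho_\delta(P)-\rho_\delta(P')|\le\tau$ whenever $P,P'$ are laws on $[0,1]$ whose distribution functions are uniformly within $\eta$. By Fact 3, the plug-in estimate from $\ell$ draws therefore has error at most $\tau$ with probability at least $1-2e^{-2\ell\eta^2}$.*

*Proof.* For $\delta=0$ take $\eta=\tau$. For $\delta>0$, the function $G(\alpha)=-\alpha\log\mathbb Ee^{-R/\alpha}$ is nondecreasing with values in $[0,1]$. Hence restricting Fact 1 to $\alpha\in[\tau/(2\delta),1/\delta]$ lowers the supremum by at most $\tau/2$, for either law.

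The two values of $\mathbb Ee^{-R/\alpha}$ differ by at most $\eta$, and both are at least $e^{-1/\alpha}$. On the restricted interval, the two functions $G$ therefore differ by at most $\eta e^{2\delta/\tau}/\delta$. Choose $\eta$ to make this $\tau/2$. $\square$

**Lemma 2** (Scoring). *For a fixed table $\hat Q$ with entries in $[0,1]$ and fixed $q\in\mathcal B$, we have $|s_a-\langle q,\hat Q_a\rangle|\le\tau$ with probability at least $1-2e^{-\ell\tau^2/(2B^2)}$.*

*Proof.* Since $\sum_xq_x\log_+(p_x/q_x)\le1$, we have $\sum_xq_x\log_+(q_x/p_x)\le\delta_x+1$. So $q$ gives mass at most $(\delta_x+1)/\log B=\tau/2$ to $\{x:q_x>Bp_x\}$. This bounds the bias of $s_a$. Its summands lie in $[0,B]$, so Hoeffding's inequality completes the proof. $\square$

The next lemma uses the sparsification argument of Althöfer [1994] and Lipton and Young [1994].

**Lemma 3** (Sampling). *Fix $\hat Q$, $\lambda$ and a nonempty set $G$ of actions. Draw $m$ actions independently and uniformly from $G$, and let $z=\lceil\log(4K)/(2\tau^2)\rceil$. With probability at least $1-S^ze^{-\theta m}$, the following holds for every distribution $q$. If $\langle q,\hat Q_a\rangle\le\lambda$ for all drawn actions, then at most $\theta|G|$ actions in $G$ have $\langle q,\hat Q_a\rangle>\lambda+2\tau$.*

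*Proof.* By Hoeffding's inequality and a union bound, for each $q$ there is an empirical distribution $\tilde q$ of $z$ contexts with $|\langle q-\tilde q,\hat Q_a\rangle|\le\tau$ for all $a$. The set $\{a\in G:\langle\tilde q,\hat Q_a\rangle>\lambda+\tau\}$ contains the actions to be counted and contains no drawn action. There are at most $S^z$ such sets. Each one of size above $\theta|G|$ is missed with probability at most $e^{-\theta m}$. $\square$

*Proof of Theorem 1.*

**Step 1: The good event and the cost.** Imagine that $\ell$ rewards are drawn in advance for every pair $(x,a)$. This defines the whole table $\hat Q$. By Lemma 1, $\max_{x,a}|\hat Q_{x,a}-Q_{x,a}|\le\tau$ except with probability $\zeta/3$.

Condition on $\hat Q$, and consider the execution in which all requests are served. Let $J\le1+1/\tau$ be the number of runs. Apply Lemma 2 to each of the at most $JTK$ scores, and Lemma 3 to each of the at most $JTb$ samples, conditionally on the past. For large $C_1$, all their conclusions hold except with probability $\zeta/3$.

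A reading batch requests at most $J(bm+1)$ entries in each row. In a scoring batch, the number requested in row $x$ is dominated by a $\mathrm{Binomial}(JK\ell,p_x)$ variable. This exceeds $2JK\ell p_x+\ell$ with probability at most $e^{-\ell}$. Outside these events, each batch requests at most $Wp_x$ entries in row $x$, where

$$W=2JK\ell+\frac{\ell+J(bm+1)}{\epsilon_X}.$$

Give every batch length $\lceil2W\ell\rceil$. Since $Wp_x\ge1$, context $x$ then arrives at least $W\ell p_x$ times except with probability $e^{-\ell/4}$. By a union bound over rows and batches, all requests are served except with probability $\zeta/3$.

There are at most $2T\le4+7(b^2\delta_x/\epsilon^2)^{1/3}$ batches. Since $T=O(b^{2/3})$, the total $2T\lceil2W\ell\rceil$ obeys the stated sample bound. From now on we assume that all the events above hold.

**Step 2: No action is flagged $b$ times.** Fix a run, and let $N_j$ be the number of actions whose counter ever equals $j$. An action flagged in round $i$ has $\langle q_i,\hat Q_a\rangle>\lambda+2\tau$, while $q_i$ satisfies the constraints of all drawn actions. For $j<b$, Lemma 3 shows that each round moves at most $\theta|G_j|\le\theta N_j$ counters from $j$ to $j+1$. Thus $N_{j+1}\le T\theta N_j$, and

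$$N_b\le K(T\theta)^b=2^{-b}<1.$$

**Step 3: Runs with a low target stop.** Let $\pi^*$ maximize $\hat V$ over all mixtures, with value $\hat V^*$. Suppose that a run with $\lambda\le\hat V^*-5\tau$ does not stop in any of its $T$ rounds. For $i<T$, let $d_i=\mathrm{TV}(q_i,q_{i+1})$, and let $w_i$ be the $\pi^*$-mass of the actions flagged in round $i$.

The sets $\mathcal C_i$ are nested and $q_T\in\mathcal B$. Fact 2 and Step 2 give

$$\sum_{i<T}d_i^2\le\frac{\delta_x}2,\qquad\sum_{i<T}w_i\le b.\tag{2}$$

Action $a_i$ is read in round $i+1$, so $\langle q_{i+1},\hat Q_{a_i}\rangle\le\lambda$, and hence $\langle q_i,\hat Q_{a_i}\rangle\le\lambda+d_i$. Because $a_i$ has the largest score, every action satisfies $\langle q_i,\hat Q_a\rangle\le\lambda+d_i+2\tau$. An action not flagged in round $i$ satisfies $\langle q_i,\hat Q_a\rangle\le\lambda+4\tau$. As $q_i\in\mathcal B$,

$$\lambda+5\tau\le\hat V^*\le\langle q_i,\hat Q\pi^*\rangle\le\lambda+4\tau+w_id_i.$$

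So $w_id_i\ge\tau$ for all $i<T$. By Hölder's inequality and (2),

$$(T-1)\tau^{2/3}\le\sum_{i<T}w_i^{2/3}(d_i^2)^{1/3}\le b^{2/3}(\delta_x/2)^{1/3}.$$

This contradicts the choice of $T$.

**Step 4: The regret.** When a run stops, $\max_{a\in D}\langle q,\hat Q_a\rangle>\lambda$ for every $q\in\mathcal B$. By the minimax theorem, some mixture of $D$ has $\hat V\ge\lambda$.

If $\hat V^*\ge5\tau$, the grid contains a target in $(\hat V^*-6\tau,\hat V^*-5\tau]$, so $\hat V(\hat\pi)\ge\hat V^*-6\tau$. If $\hat V^*<5\tau$, that inequality is trivial. Since $|\hat V-V|\le\tau$ everywhere, the regret is at most $8\tau=\epsilon$. $\square$

### B.3 The Hard Instances

Fix $t\ge1$ and $\gamma\in(0,1)$. Take a complete $t$-ary tree with $H$ levels and $k$ nodes. The leaves have level $1$ and the root has level $H$. Give each node $v$ an independent uniform sign $\xi_v$, and define

$$Y_v=\frac12+\frac{\gamma-\xi_v}8\quad\text{at a leaf},\qquad Y_v=\frac12+\frac18\Big(\prod_{u\text{ child of }v}\xi_u-\xi_v\Big)\quad\text{otherwise}.\tag{3}$$

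The *background law* $\nu$ is that of $\frac12+\frac18(\xi-\xi')$ for two independent uniform signs. It has mean $1/2$.

Assume $K\ge2k$, and choose a uniformly random injection $\sigma$ from nodes to actions. Independently for each context $x$, draw a sign vector $\xi^{(x)}$ and set $Q_{x,\sigma(v)}=Y_v(\xi^{(x)})$. Draw all other entries independently from $\nu$.

All entries lie in $[1/4,3/4]$. To realize an entry $y$ with binary rewards, use the mean $\mu\in[y,1)$ that solves $\mathrm{KL}(\mathrm{Ber}(y)\|\mathrm{Ber}(\mu))=\delta_c$. A learner that observes $Q_{X,A}$ can simulate these rewards. We may therefore assume that each sample reveals its entry of $Q$.

**Lemma 4** (Masking). *Let $j\ge1$, and let $U$ be a set of nodes of which at most $t$ have level at least $j$. Then the $Y_v$ with $v\in U$ of level above $j$ are i.i.d. with law $\nu$, and are independent of the other $Y_v$ with $v\in U$.*

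*Proof.* Let $v\in U$ have level above $j$. It and its $t$ children all have level at least $j$, so some child $u$ is not in $U$. The sign $\xi_u$ occurs only in $Y_u$ and $Y_v$. The sign $\xi_v$ occurs only in $Y_v$ and in the variable of the parent of $v$. So neither sign occurs in the variable of any other node of $U$ whose level is at most that of $v$. Given all the other signs, $Y_v$ has law $\nu$. Revealing the variables in order of increasing level proves the claim. $\square$

**Lemma 5** (One level per batch). *Suppose $n\le KS^{t/(t+1)}/(20kr)$. For an $r$-batch learner, let $M$ be the mass that $\hat\pi$ puts on the actions $\sigma(v)$ with $v$ of level above $r$. For every $\eta>0$,*

$$\Pr(M>\eta)\le0.01+\frac{2k}{\eta K}.$$

*Proof.* Let $\mathbb P$ be the law of the experiment. Let $\mathbb P_j$ be its law when the columns of all nodes above level $j$ are replaced by background columns. Let $Z_j$ consist of $\sigma$, the $n$ contexts, the learner's random seed, and the observations in the first $j$ batches. Write $\Delta_j$ for the total variation distance between the laws of $Z_j$ under $\mathbb P$ and $\mathbb P_j$. Then $\Delta_0=0$.

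Let $E_j$ be the event that, in some row, the first $j$ batches query $t+1$ distinct columns belonging to nodes of level at least $j$. The queries in batch $j$ do not depend on that batch's observations, so $E_j$ is determined by $Z_{j-1}$.

Fix $\sigma$, the contexts and the seed. The probability of a sequence of observations is the probability that the table agrees with it on the queried entries. This is a product over rows. Outside $E_j$, Lemma 4 shows that each factor is the same under $\mathbb P$ and $\mathbb P_j$. Therefore

$$\Delta_j\le\mathbb P(E_j)\le\Delta_{j-1}+\mathbb P_{j-1}(E_j).\tag{4}$$

Under $\mathbb P_{j-1}$, condition on the table, the contexts, the seed, and the values of $\sigma$ below level $j$. This fixes all queries. The remaining values of $\sigma$ form a uniform injection into at least $K/2$ actions. Any $t+1$ given distinct actions lie in its image with probability at most $(2k/K)^{t+1}$. The expected number of sets of $t+1$ samples with a common context is at most $n^{t+1}/S^t$. Hence

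$$\mathbb P_{j-1}(E_j)\le\frac{(2kn/K)^{t+1}}{S^t}\le(10r)^{-(t+1)}.$$

Summing (4) gives $\Delta_r\le0.01$. Under $\mathbb P_r$, the same conditioning with $j=r+1$ fixes $\hat\pi$ and shows that $M$ has mean at most $2k/K$. Markov's inequality finishes the proof. $\square$

We now turn hidden actions into regret.

**Lemma 6** (Regret). *Suppose that, for some $g>0$:*

*(i) some law $\tilde P$ of the signs has KL divergence strictly below $\delta_x$ from the uniform law, and satisfies $\tilde{\mathbb E}Y_v\le1/2$ for all $v$ of level at most $r$;*

*(ii) some distribution $\pi^\circ$ on the nodes has $\rho_{\delta_x}(\sum_v\pi^\circ_vY_v)\ge1/2+g$.*

*Then there is $C$, independent of $S$, $K$ and $\delta_c$, with the following property. If $K\ge C$, $S\ge C\log K$ and $n\le KS^{t/(t+1)}/(20kr)$, then every $r$-batch learner has regret at least $g/2$ with probability at least $0.9$ on some instance.*

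*Proof.* Let $L$ be the density of $\tilde P$ with respect to the uniform law, and set $q_x\propto L(\xi^{(x)})$. There are finitely many sign patterns, and their frequencies converge as $S\to\infty$. So, with probability tending to one:

- $q\in\mathcal B$ and $\max_xq_x\le2\|L\|_\infty/S$;
- $\langle q,Q_{\sigma(v)}\rangle\le1/2+g/8$ for all $v$ of level at most $r$;
- $\max_\pi V(\pi)\ge1/2+3g/4$.

For the last item, apply Fact 1 to the mixture $\pi^\circ$, with one fixed $\alpha$ that nearly attains the supremum in (ii).

The background columns are independent of $q$. By Hoeffding's inequality, all of them satisfy $\langle q,Q_a\rangle\le1/2+g/8$, except with probability $K\exp(-g^2S/(64\|L\|_\infty))$. By Lemma 5, $M\le g/8$ except with probability $0.01+16k/(gK)$.

For large $C$, all these events hold together with probability at least $0.9$. They imply

$$V(\hat\pi)\le\langle q,Q\hat\pi\rangle\le\frac12+\frac g4,$$

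so the regret is at least $g/2$. Averaging over the random table gives a fixed instance with the same guarantee. $\square$

### B.4 Proof of Theorem 2

Take $t=1$, $H=k=16r$ and $\gamma=\sqrt{\delta_x/(2r)}$. The tree is a path. Numbering its nodes by level, (3) becomes

$$Y_1=\frac12+\frac{\gamma-\xi_1}8,\qquad Y_i=\frac12+\frac{\xi_{i-1}-\xi_i}8\quad(2\le i\le H).$$

For condition (i), keep the signs independent, give $\xi_1,\dots,\xi_r$ mean $\gamma$, and leave the others uniform. Then $\tilde{\mathbb E}Y_i=1/2$ for $i\le r$. A sign of mean $\gamma$ has divergence at most $\gamma^2$ from a uniform sign, so the total divergence is at most $r\gamma^2=\delta_x/2$.

For condition (ii), take $\pi^\circ_i=\frac{2(H+1-i)}{H(H+1)}$. Summation by parts gives

$$\sum_i\pi^\circ_iY_i=\frac12+\frac{\gamma-\bar\xi}{4(H+1)},\qquad\text{where }\bar\xi=\frac1H\sum_{i=1}^H\xi_i.$$

Since $\log\mathbb Ee^{\bar\xi/\alpha}\le1/(2H\alpha^2)$, Fact 1 gives $\rho_{\delta_x}(-\bar\xi)\ge-\sqrt{2\delta_x/H}=-\gamma/2$. So (ii) holds with

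$$g=\frac{\gamma}{8(16r+1)}\ge\frac{\sqrt{\delta_x}}{136\sqrt2\,r^{3/2}}>\frac{\sqrt{\delta_x}}{200\,r^{3/2}}.$$

As $20kr=320r^2$, Lemma 6 proves the theorem. $\square$

### B.5 Proof of Theorem 3

Consider the $t$-ary tree with $j$ levels. Call a law of its signs *feasible* if $\tilde{\mathbb E}Y_v\le1/2$ at every node. By (3), this means

$$\tilde{\mathbb E}\xi_v\ge\gamma\quad\text{at leaves},\qquad\tilde{\mathbb E}\xi_v\ge\tilde{\mathbb E}\prod_{u\text{ child of }v}\xi_u\quad\text{at other nodes}.$$

The point mass on all signs equal to $+1$ is feasible. Let $\kappa_j(\gamma)$ be the least KL divergence of a feasible law from the uniform law. By strict convexity, the minimizer is unique.

**Lemma 7** (Every level matters). *For $\gamma\in(0,1)$ and $j\ge1$, the minimizer for $j$ levels gives the root sign a positive mean, and $\kappa_{j+1}(\gamma)>t\kappa_j(\gamma)$.*

*Proof.* For $j=1$ the root mean is at least $\gamma$. Suppose it is positive for $j$ levels, and consider the tree with $j+1$ levels. Let $\mu_0$ be the product of the minimizers on the $t$ subtrees below the root.

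Divergence from a product law is at least the sum of the divergences of the marginals, with equality only under independence. So every feasible law has divergence at least $t\kappa_j$. Equality would force it to be $\mu_0$ together with an independent uniform root sign. Under that law the children's product has positive mean and the root has mean zero, so it is not feasible. Hence $\kappa_{j+1}>t\kappa_j$.

Now suppose that the minimizer for $j+1$ levels has root mean at most zero. Let $\mu$ be its marginal on the other signs. By feasibility, the product of the root's children has mean at most zero under $\mu$. For $\eta\in(0,1)$, draw the other signs from $(1-\eta)\mu+\eta\mu_0$, and draw an independent root sign of mean $\eta$. This law is feasible. By convexity, its divergence is at most

$$(1-\eta)\kappa_{j+1}+\eta t\kappa_j+\eta^2.$$

For small $\eta$ this is below $\kappa_{j+1}$, a contradiction. This completes the induction. $\square$

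*Proof of Theorem 3.* The feasibility constraints are jointly linear in the law and $\gamma$. Thus $\kappa_j$ is finite, nonnegative and convex on $[0,1]$, with $\kappa_j(0)=0$. It is therefore continuous on $[0,1)$. Also $\kappa_j\ge\kappa_1$, and $\kappa_1(\gamma)\to\log2>\delta_x$ as $\gamma\to1$.

By the intermediate value theorem, some $\gamma\in(0,1)$ satisfies $\frac12(t\kappa_r(\gamma)+\kappa_{r+1}(\gamma))=\delta_x$. Lemma 7 then gives

$$t\kappa_r(\gamma)<\delta_x<\kappa_{r+1}(\gamma).$$

Use this $\gamma$ and $H=r+1$. By the left inequality, the product of the $t$ subtree minimizers and a uniform root sign satisfies condition (i) of Lemma 6.

By the right inequality, every law within divergence $\delta_x$ of the uniform law has $\max_v\tilde{\mathbb E}Y_v>1/2$. These laws form a compact convex set, so the minimum of $\max_v\tilde{\mathbb E}Y_v$ over it is $1/2+g$ for some $g>0$. The minimax theorem now gives condition (ii).

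Lemma 6 proves the theorem with $\epsilon_0=g/2$ and $c=1/(20kr)$. $\square$
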